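# Sharp Equilibrium Times for SGD with Degenerate Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the fast equilibrium of (Wang & Wang, 2022) can slow down when the loss is not a Morse function. We keep their SDE model on $\mathbb S^{d-1}$, with standard Gaussian noise and a constant effective learning rate, and write $\lambda_e$ for the intrinsic learning rate. For a $C^k$ loss with $k\ge2$, the local Gibbs equilibrium of a well without internal barriers is reached in time $O(\lambda_e^{-\alpha})$, where

$$\alpha=1+\frac{d-2}{\min(k,4)}.$$

If the local minimizers form finitely many connected sets, the global equilibrium is reached within the same time multiplied by the Arrhenius factor. For every $d\ge3$ and $k\ge2$, we construct losses showing that $\alpha$ cannot be lowered in either statement. The worst-case exponent is therefore $d/2$ for $C^2$ losses. It improves up to four derivatives and equals $(d+2)/4$ from then on. For these classes of losses, this also gives the optimal polynomial factor in the spectral gap estimate of Holley, Kusuoka and Stroock.

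## 1. Introduction

### 1.1. Background and motivation

The output of a normalized network depends only on the direction of its parameter vector. Li et al. (2020) conjectured that stochastic gradient descent (SGD) on such a network equilibrates in time $O(1/\lambda_e)$, where $\lambda_e$ is the product of the learning rate and the weight decay.

Wang & Wang (2022) modeled the direction by a diffusion on $\mathbb S^{d-1}$. For standard noise and a $C^2$ Morse loss, they divided its evolution into **descent**, **diffusion** and **tunneling**. By their Theorem 4.6, the diffusion stage ends within time $O(1/\lambda_e)$, at the Gibbs measure conditioned on one basin. Since overparametrized losses are not Morse, they proposed an extension. Its standard noise case contains the following statement.

**Conjecture 1.1.** (Wang & Wang, 2022, Conjecture 6.3) *For a possibly degenerate loss, each connected set of local minimizers has a local equilibrium, depending on $\lambda_e$. For every $\epsilon>0$ and all starting points in its basin outside a set of volume $\epsilon$, the law is $\epsilon$-close to this equilibrium in total variation for $C/\lambda_e\le t\le e^{c/\sqrt{\lambda_e}}$ and small $\lambda_e$.*

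We ask for the time that should replace $1/\lambda_e$ when only the smoothness of the loss is known.

### 1.2. Available tools and our goal

The scale $1/\lambda_e$ persists under non-degeneracy conditions along a manifold of minimizers (Li et al., 2022; 2024). Similarly, Gong et al. (2025) bound the Poincaré constant independently of the temperature for a class of potentials with a local Polyak–Łojasiewicz inequality. Particular degenerate or singular landscapes are studied in (Delande, 2024; Larsson, 2026; Wang & Zhu, 2026). It is also classical that a narrow passage slows a diffusion even without an energy barrier (Zwanzig, 1992).

The closest general result is due to Holley et al. (1989). They bound the Poincaré constant at temperature $\beta$ by $e^{H/\beta}$ times a power of $1/\beta$. Here $H$ is the critical depth, and the power grows linearly with the dimension. For simulated annealing this power matters little. In the diffusion stage $H=0$, so it is the whole answer. To our knowledge its optimal value has not been determined, and our goal is to find it.

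### 1.3. Our contributions

(1) We prove that the diffusion stage takes time $O(\lambda_e^{-\alpha})$ in any well without internal barriers, with no condition on the Hessian (Theorem 3.1).

(2) We bound the global mixing time by $O(\lambda_e^{-\alpha}e^{H/\beta})$ when there are finitely many connected sets of local minimizers (Theorem 3.2). The bound holds in total variation from every starting point and has no logarithmic factor.

(3) For all $d\ge3$, $k\ge2$ and $H\ge0$, we match this bound up to a constant within a bounded set of $C^k$ losses (Theorem 3.3). A single loss matches it at all small $\lambda_e$, up to logarithms when $k<4$. In particular, Conjecture 1.1 fails for every $d\ge3$.

(4) The main new tool is a packing inequality for the narrow parts of a valley (Lemma B.4). It shows that a valley cannot be both very long and very narrow, and it explains why the exponent stops improving at $k=4$.

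### 1.4. Limitations

We retain the SDE model and the standard noise of (Wang & Wang, 2022). The dimension is fixed, and constants depend on it. The examples in Theorem 3.3 are not network losses, and their minimizers occupy positive volume. Proposition 3.5 gives polynomial losses whose minimizers form a circle, but these only approach the exponent $(d+2)/4$.

## 2. Preliminaries

### 2.1. SDE model

Fix $\sigma>0$ and put $\zeta=\sqrt{2\lambda_e}/\sigma$ and $\beta=\sigma\sqrt{\lambda_e/2}$, so that $\zeta\beta=\lambda_e$. The spherical model with standard noise is the diffusion $W_t$ on $\mathbb S^{d-1}$ with generator

$$\zeta(\beta\Delta-\nabla L\cdot\nabla).\tag{1}$$

It is reversible for the Gibbs measure $\mu\propto e^{-L/\beta}\,d\mathrm{vol}$, where $\mathrm{vol}$ is the normalized volume. We write $\mathcal P_w(W_t)$ and $\mathcal P_\nu(W_t)$ for its law when it starts from a point $w$ or a distribution $\nu$.

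Functions on the sphere are extended to $\mathbb R^d\setminus\{0\}$ by scaling invariance. For real $k\ge2$, $\|L\|_{C^k}$ is the $C^k$ norm on $\{1/2\le|w|\le2\}$. It is a Hölder norm when $k$ is not an integer.

### 2.2. Wells and barriers

**Definition 2.1.** A **simple well** is a connected component $V$ of a set $\{L<h\}\subset\mathbb S^{d-1}$ such that $V\cap\{L<s\}$ is connected or empty for every $s$. Its **basin** $U$ consists of the points whose gradient flow enters $V$.

**Definition 2.2.** The **critical depth** is the least $H\ge0$ with the following property: whenever $h>L(x)+H$, the component of $x$ in $\{L<h\}$ contains all global minimizers.

**Assumption 2.3.** *There are $m$ points, called anchors, such that every component of every set $\{L<h\}$ contains an anchor.*

This holds if the local minimizers form $m$ connected sets. Indeed, a function has only countably many local minimum values, so $L$ is constant on each of these sets. Every component of $\{L<h\}$ contains a local minimizer, and hence one of the sets. For the same reason, a component whose local minimizers form one connected set is a simple well.

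## 3. Main theorems

Throughout, $d\ge2$, $k\ge2$ and $\alpha=1+(d-2)/\min(k,4)$.

### 3.1. Upper bounds

**Diffusion.** The temporary equilibrium survives the removal of the Morse condition, although it may appear later.

**Theorem 3.1.** *Let $L\in C^k$, let $U$ be the basin of a simple well, and let $\Lambda\subset U$ be compact. For every $\epsilon>0$ there are $C,c,\lambda_0>0$ such that*

$$\mathrm{dist}_{\rm TV}\big(\mathcal P_w(W_t),\,\mu(\cdot\mid U)\big)\le\epsilon$$

*for all $\lambda_e<\lambda_0$, $w\in\Lambda$ and $t\in[C\lambda_e^{-\alpha},e^{c/\sqrt{\lambda_e}}]$.*

**Tunneling.** The same power multiplies the Arrhenius factor $e^{H/\beta}$.

**Theorem 3.2.** *Suppose that $\|L\|_{C^k}\le K$, that $L$ has critical depth $H$, and that Assumption 2.3 holds. There are $c,\lambda_0>0$, depending only on $d,k,K,\sigma$, such that*

$$\mathrm{dist}_{\rm TV}\big(\mathcal P_w(W_t),\mu\big)\le2\exp\big(-c\,m^{-2}\lambda_e^{\alpha}e^{-H/\beta}\,t\big)$$

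*for all $\lambda_e<\lambda_0$, $w\in\mathbb S^{d-1}$ and $t\ge0$. When $k=2$, Assumption 2.3 and the factor $m^{-2}$ can be omitted.*

Applied to an eigenfunction, this bounds the Poincaré constant of $\mu$ by

$$Cm^2\,\beta^{-2(d-2)/\min(k,4)}\,e^{H/\beta}.$$

### 3.2. Lower bounds

**Theorem 3.3.** *Let $d\ge3$ and $H\ge0$. There are constants $K,C$ and two caps $B_0,B_1$, depending only on $d,k,H,\sigma$, for which the following holds. Let $\nu_i$ be uniform on $B_i$. Call $L$ admissible if:*

- *$\|L\|_{C^k}\le K$, the critical depth is $H$, and Assumption 2.3 holds with $m=2$;*
- *every point of $B_0\cup B_1$ is a global minimizer;*
- *in the case $H=0$, the local minimizers form one connected set.*

*(i) For every sufficiently small $\lambda_e$ there is an admissible loss such that, for all $t\ge0$,*

$$\mathrm{dist}_{\rm TV}\big(\mathcal P_{\nu_0}(W_t),\mathcal P_{\nu_1}(W_t)\big)\ge1-C\lambda_e^{\alpha}e^{-H/\beta}\,t.\tag{2}$$

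*(ii) If $k\ge4$, one admissible $C^\infty$ loss satisfies (2) for all small $\lambda_e$. If $k<4$, one admissible loss does so with $C$ replaced by $\log^C(1/\lambda_e)$.*

**Corollary 3.4.** *For $d\ge3$, Theorems 3.1 and 3.2 are false with any exponent smaller than $\alpha$, even if the constants may depend on the loss. Conjecture 1.1 fails for a $C^\infty$ loss.*

Restricting to polynomials of unbounded degree does not improve the exponent either.

**Proposition 3.5.** *Let $d\ge3$, let $p\ge1$ be an integer, and put $L(x)=(x_3^2+\dots+x_d^2)(1-x_2^2)^p$ on the sphere. The local minimizers form a great circle. For small $\lambda_e$, the spectral gap of (1) is $O\big(\lambda_e^{\frac{d+2}4-\frac{d-1}{4p+4}}\big)$.*

## 4. Discussions

### 4.1. Interpretation of the threshold $k=4$

Put $n=d-1$. Regard a valley as a wire whose resistance is its length divided by its cross-section. The time needed to cross it between two regions of unit volume is this resistance divided by $\lambda_e$. There are two ways to make the resistance large.

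**Narrow valleys.** A bounded Hessian allows a width of order $\sqrt\beta$. A valley of unit length then has resistance $\beta^{-(n-1)/2}$. This is the familiar dumbbell.

**Long valleys.** A bounded $C^k$ norm allows walls of height $\beta$ at spacing $\ell=\beta^{1/k}$. A valley of width $\ell$ can then fill space. It has length $\ell^{1-n}$ and resistance $\ell^{2-2n}$. We realize this with an Osgood curve. The slow observable is a version of Whitney's (1935) function, which is non-constant on a connected set of its own critical points.

The two resistances agree at $k=4$. Lemma B.4 shows that no combination of the mechanisms does worse, because each narrow stretch of valley keeps the others out of a correspondingly large region. Four derivatives also play a special role in the decomposition of nonnegative functions by Fefferman & Phong (1978), although we do not use that result.

### 4.2. Open questions and future directions

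**Question 4.1.** *Can Assumption 2.3 be removed from Theorem 3.2 when $k>2$?*

**Question 4.2.** *For $k<4$, can one fixed loss satisfy (2) for all small $\lambda_e$ with no logarithmic loss?*

## A. Time change and notations

Write $S=\mathbb S^{d-1}$ and $n=d-1$. The process $X_T=W_{T/\zeta}$ has generator $\mathcal G=\beta\Delta-\nabla L\cdot\nabla$ and semigroup $P_T$. The two clocks are related by $\beta T=\lambda_et$.

We may assume $2\le k\le4$, since $\alpha$ is constant for $k\ge4$ and our example for $k=4$ is $C^\infty$. In Appendices A–C, constants depend only on $d,k,K,\sigma$, and $\beta$ is small in terms of these. Put

$$\ell=\beta^{1/k},\qquad R=\ell^{2-2n},\qquad\mathcal E(f)=\int_S|\nabla f|^2e^{-L/\beta}\,d\mathrm{vol}.$$

Then $\lambda_e/R$ is a constant multiple of $\lambda_e^\alpha$, and

$$\ell^2\le\sqrt\beta\le\ell,\qquad R\ge\beta^{-(n-1)/2}.\tag{3}$$

Let $B(x,s)=\{y\in S:|y-x|\le s\}$. For a subset $E$ of $S$ or of $\mathbb R^d$, let $f_E$ be the average of $f$ over $E$ with weight $e^{-L/\beta}$. We write $|E|$ for Lebesgue measure in $\mathbb R^d$, and $\operatorname{osc}$ for supremum minus infimum.

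We use two published inequalities. First, a log-concave weight on a bounded convex domain of diameter $D$ has Poincaré constant at most $D^2/\pi^2$. This is the weighted Payne–Weinberger inequality (Ferone et al., 2012). Suppose that $L$ is within $O(\beta)$ of an affine function on a convex body $E$. Comparing weights and applying Cauchy–Schwarz gives, for $F\subset E$,

$$|f_F-f_E|^2\le\frac{C\operatorname{diam}(E)^2}{\int_Fe^{-L/\beta}}\int_E|\nabla f|^2e^{-L/\beta}.\tag{4}$$

This also holds when $E$ is a cap of radius at most $\sqrt\beta$, by radial projection to the tangent plane at its center.

Second, the Hessian of $L$ is bounded, so $\mathcal G$ satisfies the curvature condition $CD(-C,\infty)$ with carré du champ $\beta|\nabla f|^2$. The reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) gives $\beta|\nabla P_1g|^2\le C\,(P_1g^2-(P_1g)^2)$. Hence, for some $C_0\ge1$ and all bounded $g$,

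$$|P_1g(x)-P_1g(y)|\le C_0\beta^{-1/2}|x-y|\operatorname{osc}g.\tag{5}$$

This passes from smooth losses to $C^2$ losses by approximation. Fix

$$r=\sqrt\beta/(32C_0),\qquad\bar f(x)=f_{B(x,r)}.$$

The function $\bar f$ is continuous. Since $L\le L(x)+C\beta$ on at least half of $B(x,r)$,

$$\int_{B(x,r)}e^{-L/\beta}\,d\mathrm{vol}\ge c\,r^ne^{-L(x)/\beta}.\tag{6}$$

**Lemma A.1.** *Let $\Gamma\subset S$ be a path, let $\{z_i\}$ be a maximal $s$-separated subset of $\Gamma$, and let $F:\Gamma\to\mathbb R$. Suppose that $a_i,I_i\ge0$ and that $|F(y)-F(y')|^2\le a_iI_i$ whenever $y,y'\in\Gamma$ are both at distance less than $s$ from $z_i$. Then $(\operatorname{osc}F)^2\le(\sum_ia_i)(\sum_iI_i)$.*

*Proof.* The open balls of radius $s$ about the $z_i$ cover the connected set $\Gamma$. Any two points of $\Gamma$ are therefore joined by a sequence in which each consecutive pair lies in one ball and no ball is used twice. Sum the increments and apply Cauchy–Schwarz. □

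## B. The resistance estimate

Fix $f\in H^1(S)$ with $\mathcal E(f)>0$, and put $\varepsilon(h)=\big(Re^{h/\beta}\mathcal E(f)\big)^{1/2}$. This section proves the following estimate.

**Proposition B.1.** *Under Assumption 2.3, if $x$ and $y$ lie in the same component of $\{L<h\}$, then $|\bar f(x)-\bar f(y)|\le Cm\,\varepsilon(h)$. When $k=2$, the assumption and the factor $m$ can be omitted.*

### B.1. Chains of caps

We begin with a path argument in the manner of (Holley et al., 1989).

**Lemma B.2.** *Suppose that $L\le h$ on a path $\Gamma$. If $\Gamma$ is a geodesic arc, or if $k=2$, then $\operatorname{osc}_\Gamma\bar f\le C\varepsilon(h)$.*

*Proof.* Take a maximal $r$-separated set $z_1,\dots,z_N$ in $\Gamma$. By (4) and (6), Lemma A.1 applies to $\bar f$ with

$$a_i=Ce^{h/\beta}r^{2-n},\qquad I_i=\int_{B(z_i,2r)}|\nabla f|^2e^{-L/\beta}\,d\mathrm{vol}.$$

The caps have bounded overlap, so $(\operatorname{osc}_\Gamma\bar f)^2\le CNr^{2-n}e^{h/\beta}\mathcal E(f)$. For a geodesic arc, $N\le C/r$, and $r^{1-n}\le CR$ by (3). For any path, $N\le Cr^{-n}$, and $r^{2-2n}\le CR$ when $k=2$. □

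This proves Proposition B.1 for $k=2$. For larger $k$, caps are too small, and we use ellipsoids adapted to the Hessian.

### B.2. Flat points

For $z\in S$, let $a_z,q_z,c_z$ be the linear, quadratic and cubic Taylor terms of $L$ in $\mathbb R^d$, with $c_z=0$ if $k<3$. For some constant $K_0$,

$$|L(z+v)-L(z)-a_z(v)-q_z(v)-c_z(v)|\le K_0|v|^k\qquad(|v|\le1/2).\tag{7}$$

Fix $h$ and put $M=2K_0+3$. A point $z\in S$ with $L(z)<h$ **leaks** if there is $v\in\mathbb R^d$ with $|v|\le\ell$ such that

$$L(z+v)<h-\beta\qquad\text{and}\qquad L<h+M\beta\ \text{ on }[z,z+v].$$

Otherwise $z$ is **flat**. Leaking is an open condition. Taking $v=0$ shows that flat points satisfy $h-\beta\le L(z)<h$.

**Lemma B.3.** *There is a constant $C_1$ such that, at every flat point $z$, the formula*

$$\|v\|_z^2=q_z(v)/\beta+(C_1+1)|v|^2/\ell^2$$

*defines a norm. Write $E_z(A)=\{z+v:\|v\|_z\le A\}$ and $E_z=E_z(1)$. For all flat points $z,z'$:*

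1. *$|v|/\ell\le\|v\|_z\le C|v|/\sqrt\beta$, and $\|z\|_z\le C/\ell$.*
2. *For each fixed $A$, $|L-h|\le C_A\beta$ on $E_z(A)$.*
3. *$\|z'-z\|_z\le C(1+|z'-z|^2/\ell^2)$.*
4. *If $|z'-z|\le\ell$, then $\|\cdot\|_{z'}\le C\|\cdot\|_z$.*

*Proof.* Fix a unit vector $u$. Let $t_0\in(0,\ell]$ be the largest number such that $L(z+tu)<h+M\beta$ for $|t|<t_0$. Flatness gives $h-\beta\le L(z+tu)\le h+M\beta$ for $|t|\le t_0$. By (7), the polynomial

$$p(t)=a_z(u)t+q_z(u)t^2+c_z(u)t^3$$

lies between $-(1+K_0)\beta$ and $(M+1+K_0)\beta$ on this interval. Norms on the space of cubic polynomials are equivalent, so for some constant $C_1$,

$$|a_z(u)|t_0+|q_z(u)|t_0^2+|c_z(u)|t_0^3\le C_1\beta.\tag{8}$$

If $t_0<\ell$, then $L=h+M\beta$ at one endpoint, and

$$2q_z(u)t_0^2=p(t_0)+p(-t_0)\ge(M-1-2K_0)\beta=2\beta.$$

If $t_0=\ell$, then $q_z(u)\ge-C_1\beta/\ell^2$. In both cases $\|u\|_z^2\ge t_0^{-2}\ge\ell^{-2}$. Thus $\|\cdot\|_z$ is a norm, and (8) gives

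$$|a_z(v)|\le C_1\beta\|v\|_z,\qquad|q_z(v)|\le C_1\beta\|v\|_z^2,\qquad|c_z(v)|\le C_1\beta\|v\|_z^3.\tag{9}$$

The upper bounds in Part 1 follow from the bounded Hessian, from (3), and from $q_z(z)=0$, which holds by scaling invariance. Part 2 follows from (7), (9) and Part 1.

For Part 3, put $v=z'-z$. We claim that

$$q_z(v)+q_{z'}(v)=a_{z'}(v)-a_z(v)+O(|v|^k).\tag{10}$$

This is trivial if $|v|>1/2$. Otherwise let $\psi(t)=L(z+tv)$. Since $k\le4$, the function $\psi''$ is within $O(|v|^k)$ of an affine function on $[0,1]$. The trapezoid rule for $\int_0^1\psi''$ gives (10). With $Y=\max(\|v\|_z,\|v\|_{z'})$ and $s=|v|/\ell$, equations (9) and (10) yield

$$Y^2\le CY+C(s^k+s^2).$$

Hence $Y\le C(1+s^2)$.

For Part 4, let $\|v\|_z\le1$, so that $|v|\le\ell$. By Part 3, $z'\pm v\in E_z(C)$. By (7) and Part 2,

$$2q_{z'}(v)\le L(z'+v)+L(z'-v)-2L(z')+2K_0\beta\le C\beta.$$

Thus $\|v\|_{z'}\le C$. □

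### B.3. A packing inequality

Part 3 resembles the condition of positive reach (Federer, 1959). It forces the polars of the ellipsoids, suitably scaled, to be disjoint.

**Lemma B.4.** *If $z_1,\dots,z_N$ are $\ell$-separated flat points, then*

$$\sum_i|E_{z_i}|^{-1}\le C\ell^{1-2d}.$$

*Proof.* For a small constant $b>0$, define

$$F_i=\{z_i+w:\ \langle w,v\rangle\le b\ell^2\|v\|_{z_i}\text{ for all }v\in\mathbb R^d\}.$$

The product of the volumes of a centered ellipsoid and its polar depends only on $d$. Therefore $|F_i|=c\,\ell^{2d}/|E_{z_i}|$, and it suffices to show that $\sum_i|F_i|\le C\ell$.

Let $y=z_i+w\in F_i$ and $j\ne i$. By Lemma B.3(3) and separation,

$$\langle w,z_j-z_i\rangle\le2Cb\,|z_j-z_i|^2<\tfrac12|z_j-z_i|^2.$$

Thus $y$ is strictly closer to $z_i$ than to $z_j$, and the $F_i$ are disjoint. Put $\pi(y)=\max_j\langle y,z_j\rangle$. Since all $z_j$ have unit length, $\pi(y)=\langle y,z_i\rangle$ on $F_i$.

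Now take $v=w$ and $v=\pm z_i$ in the definition of $F_i$. For small $b$, Lemma B.3(1) and (3) give $|w|\le Cb\ell^2/\sqrt\beta\le1$ and $|\langle w,z_i\rangle|\le\ell$. Hence every $F_i$ lies in

$$\{y:\ |y|\le2,\ |\pi(y)-1|\le\ell\}.$$

Since $\pi$ is positively homogeneous, each ray from the origin meets this set in an interval of length at most $8\ell$. Its volume is therefore at most $C\ell$. □

**Corollary B.5.** *If a path $\Gamma$ consists of flat points, then $\operatorname{osc}_\Gamma\bar f\le C\varepsilon(h)$.*

*Proof.* Let $\{z_i\}$ be a maximal $\ell$-separated subset of $\Gamma$. Suppose that $y\in\Gamma$ and $|y-z_i|<\ell$. Lemma B.3 gives $E_y\subset E_{z_i}(A)$ for a constant $A$, and $|E_y|\ge c|E_{z_i}|$. By (4), Lemma A.1 applies to $F(y)=f_{E_y}$ with

$$a_i=\frac{Ce^{h/\beta}\ell^2}{|E_{z_i}|},\qquad I_i=\int_{E_{z_i}(A)}|\nabla f|^2e^{-L/\beta}.$$

Each $E_{z_i}(A)$ lies within distance $A\ell$ of $z_i$. These ellipsoids therefore have bounded overlap and lie in a shell of thickness $2A\ell$, so $\sum I_i\le C\ell\,\mathcal E(f)$. By Lemma B.4,

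$$(\operatorname{osc}F)^2\le Ce^{h/\beta}\ell^{4-2d}\mathcal E(f)=C\varepsilon(h)^2.$$

It remains to compare $F(y)$ with $\bar f(y)$. Let $D=\{tx:x\in B(y,r),\ |t-1|\le\ell\}$. Then $f_D=\bar f(y)$ and $|D|\ge c\ell r^n$. After enlarging $A$, Lemma B.3(1) gives $D\subset E_y(A)$, and hence also $|E_y|\ge c\ell r^n$. Apply (4) to $D$ and to $E_y$ inside $E_y(A)$. This gives

$$|\bar f(y)-F(y)|^2\le Ce^{h/\beta}\ell^2r^{-n}\mathcal E(f),$$

and $\ell^2r^{-n}\le CR$ by (3). □

### B.4. Proof of Proposition B.1

Let $L(x)<h$, and join $x$ to an anchor by a path in $\{L<h\}$. If the whole path is flat, Corollary B.5 shows that $\bar f(x)$ is within $C\varepsilon(h)$ of the value of $\bar f$ at that anchor.

Otherwise there is a leaking point $z$ with $|\bar f(x)-\bar f(z)|\le C\varepsilon(h)$. If $x$ leaks, take $z=x$. If it does not, apply Corollary B.5 to the maximal initial flat segment of the path. Its endpoint is a limit of leaking points, and $\bar f$ is continuous.

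Project the leaking segment from $z$ radially onto $S$. This gives a geodesic arc on which $L<h+M\beta$. By Lemma B.2, its endpoint $x'$ satisfies

$$L(x')<h-\beta,\qquad|\bar f(x)-\bar f(x')|\le C\varepsilon(h).$$

Repeat the argument with $x'$ and $h-\beta$. Since $L$ is bounded below, the procedure ends at an anchor. The total change in $\bar f$ is at most $C\sum_{j\ge0}\varepsilon(h-j\beta)\le C'\varepsilon(h)$.

Consequently $\bar f(\{L<h\})$ is covered by $m$ intervals of length $2C'\varepsilon(h)$. The image of one component is an interval, so its length is at most $2C'm\,\varepsilon(h)$. □

## C. Proof of the tunneling stage

We pass from resistance to hitting times and then to mixing, as for reversible Markov chains (Aldous, 1982). When $k=2$, read $m=1$ below.

Let $x_*$ be a global minimizer. Put $B_*=B(x_*,r)$ and $\chi=\mathbf 1_{B_*}/\mu(B_*)$. For bounded $g$ with $\mu(g)=0$, the function $u=\int_0^\infty P_Tg\,dT$ solves $-\mathcal Gu=g$. It lies in $W^{2,p}(S)$ for every finite $p$, and $u(X_T)+\int_0^Tg(X_s)\,ds$ is a martingale.

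**Lemma C.1.** *The solution of $-\mathcal Gu=1-\chi$ satisfies $\operatorname{osc}u\le T_*$, where $T_*=Cm^2Re^{H/\beta}/\beta\ge1$.*

*Proof.* Partition $S$ into at most $Cr^{-n}$ sets $A_i\subset B(y_i,r)$. Put $g_i=\mathbf 1_{A_i}-\mu(A_i)\chi$, so that $\sum_ig_i=1-\chi$. By (6), $\mu(A_i)\le C\mu(B_*)$, and hence $|g_i|\le C$. Let $u_i$ be the corresponding solution and $D_i=\operatorname{osc}u_i$.

We have $g_i\le0$ outside $B(y_i,r)$ and $g_i\ge0$ outside $B_*$. By optional stopping, $u_i$ attains its maximum in $B(y_i,r)$ and its minimum in $B_*$. Moreover $|u_i-P_1u_i|\le C$, so (5) gives

$$|u_i(x)-u_i(x')|\le C+D_i/8\qquad\text{whenever }|x-x'|\le4r.$$

Let $y$ minimize $L$ on $B(y_i,r)$. Then $\bar u_i(y)-\bar u_i(x_*)\ge3D_i/4-2C$. On the other hand,

$$\beta\mathcal E(u_i)=\int_S g_i\,(u_i-\min u_i)\,e^{-L/\beta}\,d\mathrm{vol}\le CD_i\,r^ne^{-L(y)/\beta}.$$

Apply Proposition B.1 to $y$ and $x_*$ with $h=L(y)+H+\beta$. Either $D_i$ is bounded by a constant, or $D_i^2\le Cm^2Re^{H/\beta}D_ir^n/\beta$. Summing over $i$,

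$$\operatorname{osc}u\le Cr^{-n}+Cm^2Re^{H/\beta}/\beta.$$

By (3), the second term dominates. □

*Proof of Theorem 3.2.* Let $u$ be as in the lemma, and let $\tau$ be the hitting time of $B_*$. Since $-\mathcal Gu=1$ outside $B_*$, we have $\mathbb E_x\tau\le T_*$ for every $x$. Reversibility also gives

$$2\int_0^\infty\|P_T\chi-1\|_{L^2(\mu)}^2\,dT=\int(1-\chi)u\,d\mu\le T_*.$$

The integrand is nonincreasing. Hence, for $T\ge8T_*$, the law started from $\chi\mu$ is within $1/8$ of $\mu$ in total variation. By (5), the law started from any point of $B_*$ is then within $1/4$ of $\mu$.

Since $\mathbb P_x(\tau>8T_*)\le1/8$, the strong Markov property shows that the law at time $16T_*$ is within $3/8$ of $\mu$, for every starting point. Thus $P_{16T_*}$ contracts total variation by a factor $3/4$. Iterating gives the bound $2e^{-cT/T_*}$. Finally, $T/T_*$ is a constant multiple of $m^{-2}\lambda_e^\alpha e^{-H/\beta}t$. □

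## D. Proof of the diffusion stage

*Proof of Theorem 3.1.* Constants may now depend on $L$, the well and $\Lambda$. Let $V$ be the well, at level $h$.

The gradient flow preserves $V$. By compactness, there are $T_0,\delta>0$ such that it maps $\Lambda$ into $V\cap\{L<h-5\delta\}$ at time $T_0$. On bounded time intervals the diffusion converges to the flow in probability, uniformly in the starting point (Freidlin & Wentzell, 2012, Chapter 2). It therefore suffices to treat starting points $x\in V$ with $L(x)<h-4\delta$.

Choose a smooth nondecreasing function $\theta$ that is the identity below $h-2\delta$ and constant above $h-\delta$. Set $\tilde L=\theta(L)$ on $V$ and $\tilde L=\theta(h)$ elsewhere. Then $\tilde L\in C^k$, and each nonempty set $\{\tilde L<s\}$ is connected. Theorem 3.2 applies with $m=1$ and $H=0$. Thus the diffusion $\tilde X$ for $\tilde L$ is within $\epsilon/2$ of its Gibbs measure $\tilde\mu$ once $t\ge C\lambda_e^{-\alpha}$.

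Put $V'=V\cap\{L<h-2\delta\}$. The measures $\tilde\mu$ and $\mu(\cdot\mid U)$ have proportional densities on $V'$. Outside $V'$, both potentials are at least $h-2\delta$ on the relevant sets, because $L\ge h$ on $U\setminus V$. Inside $V'$, they are below $h-4\delta$ on a fixed open set. So both measures give $V'$ mass $1-o(1)$, and their distance is $o(1)$.

The two diffusions can be coupled to agree until they leave $V'$. It remains to show that $\tilde X$ leaves $V'$ before time $N=\lceil e^{\delta/(2\beta)}\rceil$ with probability $o(1)$. An exit requires one of two events.

The first is that $\tilde L(\tilde X)$ exceeds $\tilde L(\tilde X_j)+\delta$ during an interval $[j,j+1]$, for some integer $0\le j<N$. The generator sends $e^{\tilde L/\beta}$ to $(\Delta\tilde L)e^{\tilde L/\beta}$, so $e^{\tilde L(\tilde X_T)/\beta-CT}$ is a supermartingale. This event has probability at most $CNe^{-\delta/\beta}$.

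The second is that $\tilde L(\tilde X_j)\ge h-3\delta$ for some integer $1\le j\le N$. If the initial law is $\tilde\mu(\cdot\mid B(x,\beta))$, stationarity bounds its probability by

$$\frac{N\,\tilde\mu(\tilde L\ge h-3\delta)}{\tilde\mu(B(x,\beta))}\le CN\beta^{-n}e^{-\delta/\beta}.$$

By (5), starting from $x$ instead changes this probability by $O(\sqrt\beta)$. Both events therefore have probability $o(1)$. □

## E. Proofs of the lower bounds

Now $n\ge2$. Identify $S$ minus a pole with $\mathbb R^n$ by stereographic projection. On bounded sets this changes lengths and volumes by bounded factors.

### E.1. Reduction to a test function

We shall construct a loss $L_0\ge0$ and a Lipschitz function $f$ on $S$ with three properties.

- **(a)** The local minimizers of $L_0$ are exactly its zeros. They form a connected set $Z$, and $\|L_0\|_{C^k}\le C$.
- **(b)** The interior of $Z$ contains two fixed closed balls, with $f=0$ on one and $f=1$ on the other.
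- **(c)** $\int_S|\nabla f|^2e^{-L_0/\beta}\,d\mathrm{vol}\le Q/R$.

Here $Q$ is a constant, except for the fixed loss with $k<4$, where it is a power of $\log(1/\beta)$.

*Proof of Theorem 3.3, given (a)–(c).* Inside the two balls choose smooth, radially nonincreasing bumps $\psi_0,\psi_1$ with values in $[0,1]$. Let them equal $1$ on smaller balls $B_0,B_1$, which are caps of $S$. Put $L=L_0-H(\psi_0+\psi_1)$.

For $s>0$, the set $\{L<s\}=\{L_0<s\}$ is connected by (a). For $s\le0$, it is empty or consists of two balls. Hence $L$ is admissible. Since $\nabla f=0$ on the bumps, $\mathcal E(f)\le Q/R$.

The spectral theorem gives

$$\mathbb E_\mu\big(f(X_T)-f(X_0)\big)^2=2\langle f,(1-P_T)f\rangle_\mu\le2\beta T\int|\nabla f|^2d\mu.$$

We have $L=-H$ on $B_i$, so $\nu_i=\mu(\cdot\mid B_i)$. By Chebyshev's inequality,

$$\mathbb P_{\nu_i}\big(|f(X_T)-i|\ge\tfrac12\big)\le\frac{8\lambda_et\,e^{-H/\beta}\,Q}{R\,\mathrm{vol}(B_i)}.$$

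Testing the two laws on $\{f<1/2\}$ proves (2) and its logarithmic variant. □

### E.2. A narrow valley for $k=4$

Write $y=(y_1,y')\in\mathbb R\times\mathbb R^{n-1}$. Let $\eta(t)=te^{-1/t}$ for $t>0$ and $\eta(t)=0$ otherwise. Define

$$\Psi(y)=\eta(1-y_1^2)|y'|^2+\eta(|y'|^2-1)+\eta(y_1^2-4),\qquad L_0=1-e^{-\Psi}.$$

The function $e^{-\Psi}$ and all its derivatives decay rapidly at infinity. So $L_0$ is smooth on $S$, with a strict maximum at the pole. Its zero set consists of the two cylinders $\{1\le|y_1|\le2,\ |y'|\le1\}$ and the segment of the axis between them.

At a critical point of $\Psi$, the equation $y'\cdot\nabla_{y'}\Psi=0$ forces the first two terms of $\Psi$ to vanish. Being nonnegative, they then have zero gradient. The equation $\partial_1\Psi=0$ forces the third term to vanish too. This proves (a).

Let $f$ be the product of two smooth functions. The first depends only on $y_1$, and equals $0$ for $y_1\le-1/2$ and $1$ for $y_1\ge1/2$. The second is a compactly supported cutoff equal to $1$ near $Z$. On the support of $\nabla f$ we have $L_0\ge c|y'|^2$. Gaussian integration bounds the integral in (c) by $C\beta^{(n-1)/2}=C/R$. Property (b) is clear.

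### E.3. A space-filling valley for $k<4$

We follow the constructions of Osgood (1903) and Whitney (1935), with a particular choice of gaps. Choose an integer $J$ with $3^{-J}\le\ell<3^{1-J}$. For $j\ge1$, take

$$\epsilon_j=\tfrac1{10}(2/3)^{|j-J|}\ \text{ for Part (i)},\qquad\epsilon_j=\frac1{10j^2}\ \text{ for Part (ii)}.$$

The second sequence does not depend on $\beta$. In both cases $\sum\epsilon_j\le1$, $\epsilon_{j+1}\le\frac32\epsilon_j$, and

$$\epsilon_j\ge\kappa\,(2/3)^{|j-J|},\tag{11}$$

with $\kappa=1/10$ and $\kappa=c/J^2$ respectively.

**The set $Z$.** A marked cube is an axis-parallel cube with two opposite corners, its entrance and its exit. Start with $[0,1]^n$, marked from $\mathbf 0$ to $\mathbf 1$.

To subdivide a cube of generation $j-1$, reflect coordinates so that all of them increase from entrance to exit. Divide each side into three equal closed intervals, separated by two gaps of relative length $\epsilon_j$. This produces $3^n$ children, indexed by $a\in\{0,1,2\}^n$.

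Order the children as in Peano's curve, by the reflected ternary Gray code from $(0,\dots,0)$ to $(2,\dots,2)$. Each step changes one digit $a_i$ by one. The digit increases exactly when $\sum_{l\ne i}a_l$ is even, because its direction reverses whenever a slower digit changes, while the faster digits equal $0$ or $2$ at that step.

Mark the child $a$ so that coordinate $i$ increases from entrance to exit exactly when $\sum_{l\ne i}a_l$ is even. The first entrance and the last exit are then those of the parent. A step in coordinate $i$ preserves the orientation in that coordinate and reverses all the others. Hence each exit faces the next entrance across a gap. Join them by an axis-parallel segment, called a link.

The cubes of generation $j$, together with the links of generations at most $j$, form a connected compact set. These sets decrease. Let $Z$ be their intersection together with the end cubes $[-1,0]^n$ and $[1,2]^n$. Then $Z$ is compact and connected.

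Assign the interval $[(i-1)3^{-nj},\,i3^{-nj}]$ to the $i$-th cube of generation $j$. Nested intervals define a value $\phi\in[0,1]$ at every point that lies in a cube of each generation. The two endpoints of a link receive the same value, so we extend $\phi$ as a constant on each link. Put $\phi=0$ and $\phi=1$ on the two end cubes. Let

$$\omega(s)=\sup\{|\phi(p)-\phi(p')|:\ p,p'\in Z,\ |p-p'|\le s\}.$$

**Lemma E.1.** *For a sufficiently large constant $C$, the function*

$$\Omega(s)=C\kappa^{-2n}\ell^n\big[(s/\ell)^{5/4}+(s/\ell)^{2n}\big]$$

*satisfies $\omega(2s)\le\Omega(s)/2$ for all $s\ge0$.*

*Proof.* Let $g_j$ be the length of a gap of generation $j$. The $g_j$ decrease and are comparable to $\epsilon_j3^{-j}$. We first show that

$$s<g_j\quad\Longrightarrow\quad\omega(s)\le2\cdot3^{-nj}.\tag{12}$$

Nearest-point projection onto $[0,1]^n$ is $1$-Lipschitz and preserves $\phi$, so we may ignore the end cubes. The corners of the cubes of generation $j$ form a product grid with spacings at least $g_j$, and they all belong to $Z$. Each such cube is a cell of the grid, and each link of generation at most $j$ is an edge. Two of these pieces either share a corner or are at least $g_j$ apart. On the part of $Z$ in each piece, $\phi$ oscillates by at most $3^{-nj}$. This proves (12).

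By (11), $g_j/\ell\ge c\kappa\,2^{J-j}$ for $j\le J$, and $g_j/\ell\ge c\kappa\,(9/2)^{J-j}$ for $j>J$. Since $2^{2n}\ge3^n$ and $(9/2)^{5/4}<9\le3^n$, we obtain for every $j\ge1$

$$3^{-nj}\le C\kappa^{-2n}\ell^n\big[(g_j/\ell)^{5/4}+(g_j/\ell)^{2n}\big].\tag{13}$$

For $g_{j+1}\le s<g_j$, combine (12) with (13) at index $j+1$. For $s\ge g_1$, use $\omega\le1$ and (13) at index $1$. This bounds $\omega$ by a function of the stated form. Since $\Omega(2s)\le4^n\Omega(s)$, enlarging $C$ completes the proof. □

**The test function.** Let $\rho(y)=\operatorname{dist}(y,Z)$ and

$$f(y)=\min\Big\{1,\ \min_{p\in Z}\big[\phi(p)+\Omega(|y-p|)\big]\Big\}.$$

By Lemma E.1, $f=\phi$ on $Z$, which gives (b). Also $\Omega(\sqrt n)\ge2$, so $f=1$ where $\rho\ge\sqrt n$. Thus $f$ is Lipschitz on $S$.

Suppose that $p$ attains the inner minimum. Comparison with a point of $Z$ nearest to $y$ gives

$$\Omega(|y-p|)\le\Omega(\rho)+\omega(2|y-p|)\le\Omega(\rho)+\tfrac12\Omega(|y-p|).$$

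By convexity $2\Omega(\rho)\le\Omega(2\rho)$, so $|y-p|\le2\rho$. Hence, almost everywhere,

$$|\nabla f|\le\Omega'(2\rho)\le C\kappa^{-2n}\ell^{n-1}(1+\rho/\ell)^{2n}.\tag{14}$$

**The loss.** We need a version of the regularized distance (Stein, 1970, Chapter VI) that creates no new minima.

**Lemma E.2.** *There is a smooth function $\tilde\rho$ on $\mathbb R^n\setminus Z$ with no local minimum, such that $c\rho\le\tilde\rho\le C\rho$ and $|\nabla^i\tilde\rho|\le C_i\rho^{1-i}$. The constants depend only on $n$ and $i$.*

*Proof.* For $j\in\mathbb Z$, let $N_j$ be a maximal $2^{-j}$-separated subset of $Z$. For $b\ge1$, put

$$G(y)=\sum_{j\in\mathbb Z}\ \sum_{p\in N_j}2^{jb}\exp(-4^j|y-p|^2).$$

By separation, the $i$-th derivatives of the $j$-th inner sum are at most $C_i2^{j(b+i)}e^{-4^j\rho^2/2}$. Therefore $|\nabla^iG|\le C_{i,b}\,\rho^{-b-i}$.

Fix $y\notin Z$. Choose $j_0$ with $2\sqrt n\le2^{j_0}\rho<4\sqrt n$, and choose $p\in N_{j_0}$ with $|y-p|\le\rho+2^{-j_0}$. This single term shows that $G\ge c\rho^{-b}$.

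With $u=2^j|y-p|$, the Laplacian of a general term is $2^{j(b+2)}(4u^2-2n)e^{-u^2}$. The chosen term contributes at least $c_n2^{j_0(b+2)}$. A negative term has $u<\sqrt n$, which forces $j<j_0$, and there are boundedly many such terms for each $j$. Their total magnitude is at most $C_n2^{(j_0-1)(b+2)}$.

The constants $c_n$ and $C_n$ do not depend on $b$. For a large $b=b(n)$ we therefore have $\Delta G>0$ outside $Z$, so $G$ has no local maximum there. Take $\tilde\rho=G^{-1/b}$. □

Put $L_0=1-e^{-\theta(\tilde\rho)}$ outside $Z$ and $L_0=0$ on $Z$, where

$$\theta(t)=t^ke^{-\ell/t}\ \text{ for Part (i)},\qquad\theta(t)=\frac{t^k}{\log(e+1/t)}\ \text{ for Part (ii)}.$$

Both functions increase strictly. They satisfy $|\theta^{(i)}(t)|\le C_it^{k-i}$ uniformly in $\ell$, and $\theta^{(i)}(t)=o(t^{k-i})$ as $t\to0$. Thus $|\nabla^iL_0|\le C_i\rho^{k-i}$ on bounded sets, and the derivatives of order at most $k$ extend continuously by zero to $Z$. For non-integer $k$, the Hölder estimate between $y$ and $\hat y$ follows from the bound on the next derivative if $|y-\hat y|\le\rho(y)/2$. Otherwise it follows from the bounds at the two points.

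At infinity, $1-L_0$ and its derivatives decay rapidly, uniformly in $\ell$. Hence $\|L_0\|_{C^k}\le C$, and the pole is a strict maximum. Lemma E.2 now gives (a).

Let $b_0=1$ for Part (i) and $b_0=\log(1/\beta)$ for Part (ii). For $\ell\le\rho\le\sqrt n$ we have $L_0/\beta\ge c(\rho/\ell)^k/b_0$. By (14), almost everywhere,

$$|\nabla f|^2e^{-L_0/\beta}\le C\kappa^{-4n}\,b_0^{4n/k}\,\ell^{2n-2}.$$

This proves (c) with the required $Q$, and completes the proof of Theorem 3.3. □

### E.4. Proofs of Corollary 3.4 and Proposition 3.5

*Proof of Corollary 3.4.* Use the fixed loss of Theorem 3.3(ii). Let $\alpha'<\alpha''<\alpha$ and $t=\lambda_e^{-\alpha''}e^{H/\beta}$. The distance between the laws started from $\nu_0$ and $\nu_1$ tends to $1$. This contradicts Theorem 3.2 with exponent $\alpha'$. For $H=0$ it also contradicts Theorem 3.1 with exponent $\alpha'$, because $B_0\cup B_1$ lies in the simple well $\{L<1\}$.

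Now take $H=0$ and $k=4$. Both $\nu_i$ have bounded densities and are supported in the only connected set of local minimizers. For small $\epsilon$, Conjecture 1.1 would put both laws within $1/4$ of a common measure at time $C/\lambda_e$. Since $\alpha>1$, this contradicts (2). □

*Proof of Proposition 3.5.* Write $x'=(x_3,\dots,x_d)$. If $x'\ne0$, reducing $|x'|$ at fixed $x_2$ lowers $L$. The local minimizers therefore form the circle $x'=0$.

Let $f$ be a smooth odd function of $x_2$ with $f=1$ for $x_2\ge1/2$. By symmetry $\mu(f)=0$. On the support of $\nabla f$ we have $L\ge c|x'|^2$, so $\mathcal E(f)\le C\beta^{(n-1)/2}$.

Also $L\le(1-x_2^2)^{p+1}\le\beta$ on the cap of radius $\beta^{1/(2p+2)}$ about the point $x_2=1$. Hence $\int_S f^2e^{-L/\beta}\,d\mathrm{vol}\ge c\beta^{n/(2p+2)}$. The variational principle bounds the gap by $C\lambda_e\,\beta^{\frac{n-1}2-\frac n{2p+2}}$, which is the stated power of $\lambda_e$. □
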